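# NECESSARY AND SUFFICIENT CONDITIONS FOR OPTIMAL REGRESSION RATES WITH UNBOUNDED RANDOM DESIGN

Claude

*Autonomous unpublished manuscript*

A regression function on $\mathbb R^d$ is to be estimated from i.i.d. data whose responses are bounded, or conditionally sub-Gaussian, with a known constant. The error is measured in $L_2(\mu)$, where the design distribution $\mu$ is an arbitrary probability measure.

For balls of Triebel–Lizorkin spaces with smoothness $s$ and integrability $p$, $s>d/p$, we determine for each $0<a<1$ exactly which designs admit the rate $n^{-a}$. This covers Hölder balls, and Sobolev balls with $1<p<\infty$. Stone's rate $n^{-2s/(2s+d)}$ is attainable if and only if the numbers $\mu(Q)\ell(Q)^{2s-2d/p}$, indexed by the dyadic cubes of side $\ell(Q)\le1$, belong to weak $\ell_\gamma$ with $\gamma=d/(d+2s-2d/p)$. We also find the optimal rate uniformly over all designs for Besov and Triebel–Lizorkin balls of positive smoothness. It equals Stone's rate only for certain spaces with $s=d/p$.

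One penalized least squares estimate attains all the upper bounds. It uses neither the design distribution nor the smoothness, and it loses no logarithmic factor.

*AMS subject classifications.* Primary 62G08; secondary 62G20, 46E35.

*Key words and phrases.* Adaptation, distribution-free regression, dyadic partitions, minimax rate, unbounded design.

## 1 Introduction

**1.1 Scope.** For bounded covariates, the classical rates of nonparametric regression need no further assumption on the design. This article asks what happens when boundedness is dropped as well. Given the smoothness class, which designs admit a given rate? And which smoothness classes keep their rate under all designs?

**1.2 The regression problem.** Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. with values in $\mathbb R^d\times\mathbb R$. Write $\mu$ for the distribution of $X$, $m(x)=E(Y|X=x)$ and $\|f\|^2=\int f^2d\mu$. Throughout we assume
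$$E\big(\exp(Y^2/L^2)\,\big|\,X\big)\le e\quad a.s.\tag{1}$$
for a known $L>0$. This holds if $|Y|\le L$.

For a class $\mathcal F$ of functions, let $\mathcal D(\mu,\mathcal F)$ be the set of distributions of $(X,Y)$ which have design $\mu$, satisfy (1), and have a version of $m$ in $\mathcal F$. The minimax risk for the design $\mu$ is
$$R_n(\mu,\mathcal F)=\inf_{\hat m}\ \sup_{\mathcal D(\mu,\mathcal F)}E\|\hat m-m\|^2 .$$
The estimates $\hat m$ use $n$ observations and may depend on $\mu$ and $\mathcal F$.

**1.3 Smoothness classes.** We use the Triebel–Lizorkin and Besov spaces $F^s_{p,q}$ and $B^s_{p,q}$ on $\mathbb R^d$, with $s>0$ and $0<p,q\le\infty$. In the $F$-scale, $p=\infty$ is allowed only with $q=\infty$. The definitions are recalled in the appendix. The Sobolev space $W^k_p$ is $F^k_{p,2}$ for $1<p<\infty$, and $F^s_{\infty,\infty}$ is the Hölder–Zygmund space. By a *ball* we mean the set of bounded continuous functions whose quasi-norm is at most some $M>0$.

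**1.4 Bounded design.** Stone (1982) showed that $n^{-2s/(2s+d)}$ is the optimal rate for Hölder classes and regular designs on a compact set. We call it *Stone's rate*. Kohler (2000) obtained it adaptively for every design on $[0,1]$, in the form
$$O\big(J_k(m)^{2/(2k+1)}n^{-2k/(2k+1)}\big),\qquad J_k^2(m)=\int_0^1|m^{(k)}|^2dx .$$
See Györfi et al. (2002) for the distribution-free theory. Binev et al. (2005, 2007) study adaptive dyadic partitions under general bounded designs, with a logarithmic loss. Rates which depend on the design are known in several special settings, for instance for low-dimensional designs (Kpotufe (2011)) and for univariate Lipschitz functions under a doubling condition (Schmidt-Hieber and Zamolodtchikov (2024)).

**1.5 Unbounded design.** Question 1 in Stone (1982) concerns the conditions under which his rate persists without compactness. Remark 4 in Kohler (2000) asks whether the bound above has an analogue for unbounded $X$.

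Kohler, Krzyżak and Walk (2006, 2009) answered Stone's question with a sufficient condition. For Hölder smoothness $s\le1$, a moment of $X$ of order greater than $2s$ is enough, while a moment of order less than $2s$ is not. Later work, such as Zhao and Lai (2021), also assumes tail conditions. We know of no earlier condition that is both necessary and sufficient.

**1.6 Main results.** Let $\delta=s-d/p>0$, and let $\mathcal Q$ be the set of dyadic cubes of side $\ell(Q)\le1$. Put
$$w_Q=\mu(Q)\,\ell(Q)^{2\delta},\qquad N(t)=\operatorname{card}\{Q\in\mathcal Q:\ w_Q>t\}.\tag{2}$$
Theorem 1 shows that for every ball $\mathcal F$ of $F^s_{p,q}$, every $\mu$ and every $0<\gamma<1$,
$$R_n(\mu,\mathcal F)=O\big(n^{-1+1/(1/\gamma+2/p)}\big)\quad\Longleftrightarrow\quad N(t)=O(t^{-\gamma})\quad(t\to0).\tag{3}$$
Stone's rate is the case $\gamma=d/(d+2\delta)$. Larger $\gamma$ describe the loss caused by heavy tails, and smaller $\gamma$ describe the gain from low-dimensional designs.

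Theorem 2 gives a bound of Kohler's form in every dimension, with no assumption on $X$. It replaces $J_k(m)$ by a variation of $m$ which is invariant under dyadic dilations and which, on $[0,1]$, is at most $J_k(m)$. With $\int_{\mathbb R}|m^{(k)}|^2dx$ as the measure of smoothness there is no rate at all (Remark 2). Theorem 3 gives the optimal rate, uniformly over all designs, for every space in 1.3.

**1.7 What is borrowed?** Counting cubes by weights like (2) goes back to Birman and Solomjak (1967). Kesseböhmer and Niemann (2022) use such counts to bound the decay exponents of Kolmogorov widths for measures on a cube. Cubes with one hole are due to Cohen et al. (1999), their balanced splitting to Arya et al. (1998), and variations defined by local polynomial approximation to Brudnyi (see Brudnyi (2017)).

The penalization follows Donoho (1997) and Barron, Birgé and Massart (1999). The query point is added to the sample with response zero in Vovk (2001) and Azoury and Warmuth (2001); see Forster and Warmuth (2002) for a related distribution-free bound in linear regression. We combine this device with random deletion of responses. As a result, the proofs need no uniform comparison of empirical and theoretical norms.

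**1.8 Notation.** A dyadic cube is a set $2^{-j}(z+[0,1)^d)$ with $j\in\mathbb Z$, $z\in\mathbb Z^d$. It has $2^d$ children, and it is a *unit cube* if $j=0$. The concentric cube with $b$ times the side of $Q$ is $bQ$.

A *cell* is a set $Q\setminus R$, where $Q$ is a dyadic cube and $R$ is empty or a dyadic cube strictly contained in $Q$. A cell is connected if $d\ge2$, and has at most two components if $d=1$.

$\mathcal P_r$ is the space of polynomials of degree less than $r$, and $D_r\ge r$ is its dimension. We write $|\cdot|$ for the Euclidean norm, and set $1/\infty=0$. The letters $c,c'$ denote positive constants which may change from line to line. They never depend on $n$, and they depend on $\mu$ only through constants in the hypotheses.

**1.9 Outline.** Section 2 defines the estimate and Section 3 states the results. Section 4 derives Theorem 1 from two lemmas, which are proved in Sections 6 and 7. The upper bounds rest on the oracle inequality of Section 5. Theorems 2 and 3 are proved in Section 8. The appendix contains an approximation lemma.

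## 2 Definition of the estimate

We first define a fit to a list $(x_1,z_1),\dots,(x_{n+1},z_{n+1})$. Let $\nu$ be the empirical measure of the $x_i$. A *forest* $T$ arises from finitely many disjoint roots by finitely many splits, and $|T|$ is its number of nodes. We use two kinds of forests.

**Forests of the first kind.** The roots form an arbitrary, possibly empty, set of unit cubes which contain points of the list. A split replaces a cube by its $2^d$ children.

Number the occupied unit cubes $1,2,\dots$ in the order in which the list first visits them. If the roots have the numbers $J=\{j_1<\dots<j_k\}$, put $j_0=0$ and
$$\Gamma(T)=\Gamma(J)=\sum_{i=1}^k\log(1+j_i-j_{i-1}).$$

**Forests of the second kind.** Take the smallest $j\ge0$ for which $[-2^j,2^j)^d$ contains all $x_i$. The roots are its $2^d$ dyadic subcubes of side $2^j$, and $\Gamma(T)=0$. A cell containing at most one distinct point of the list is *terminal* and cannot be split.

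Any other cell $A=Q\setminus R$ is split as follows. The dyadic cubes $S\subseteq Q$ with $\nu(S\cap A)>\nu(A)/2$ form a decreasing chain. Let $S$ be its first member such that either no child of $S$ is in the chain, or $S\cap A$ contains only one distinct point of the list. Let $U$ be the smallest dyadic cube containing $S\cup R$. The pieces of $A$ are the nonempty sets among
$$Q\setminus U,\qquad C\setminus(S\cup R)\ \ (C\text{ a child of }U),\qquad C\setminus R\ \ (C\text{ a child of }S).$$
Either $U=S$, or $S$ and $R$ lie in different children of $U$. Hence the pieces are cells. They partition $A$, and there are at most $2^{d+1}+1$ of them. By the choice of $S$,
$$\text{each piece is terminal or has }\nu\text{-measure at most }\nu(A)/2.\tag{4}$$

**The fit.** For a forest $T$ and $r\in\mathbb N$, consider the functions $g$ which vanish outside the roots and agree with a member of $\mathcal P_r$ on each component of each leaf. The vectors $(g(x_i))_{i\le n+1}$ form a linear space $H(T,r)$. Its dimension is at most
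$$\Delta(T,r)=4D_r(|T|+1)+2\Gamma(T).$$
Let $\hat v$ be the vector $u$ obtained by minimizing
$$|z-u|^2+1024\,L^2\Delta(T,r)\tag{5}$$
over all forests $T$ of both kinds, all $r\in\mathbb N$ and all $u\in H(T,r)$. The minimum exists, because only finitely many pairs $(T,r)$ have $\Delta$ below a given bound. Ties are broken by a fixed enumeration.

**The estimate.** Independently of the data and of each other, draw fair coins $\eta_1,\dots,\eta_n\in\{0,1\}$ and a uniform index $I\in\{1,\dots,n+1\}$. Given $x\in\mathbb R^d$, insert $(x,0)$ at position $I$ into the list
$$(X_1,2\eta_1Y_1),\dots,(X_n,2\eta_nY_n).$$
Compute the fit and set
$$m_n(x)=\hat v_I .$$
The only parameter of $m_n$ is $L$. Averaging over $\eta$ and $I$ gives a nonrandomized estimate whose risk is no larger.

## 3 Main results

To cover rates with logarithmic factors, call $h:(0,\infty)\to(0,\infty)$ a *gauge* if there are $0<\gamma_1\le\gamma_2<1$ such that $t^{\gamma_1}h(t)$ is nonincreasing and $t^{\gamma_2}h(t)$ is nondecreasing. Let $K_n$ be the unique positive solution of
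$$K_n=h\big(K_n^{2/p}/n\big).$$

**Theorem 1** *Let $s>d/p$, let $\mathcal F$ be a ball of $F^s_{p,q}$, and let $h$ be a gauge. For every probability measure $\mu$ on $\mathbb R^d$ the following are equivalent.*

*(i) $N(t)=O(h(t))$ as $t\to0$.*

*(ii) $\sup_{\mathcal D(\mu,\mathcal F)}E\|m_n-m\|^2=O(K_n/n)$.*

*(iii) $R_n(\mu,\mathcal F)=O(K_n/n)$.*

*If $N(t)\asymp h(t)$ as $t\to0$, then both risks are of exact order $K_n/n$.*

The choice $h(t)=t^{-\gamma}$ gives (3), and covers all rates $n^{-a}$ with $2/(2+p)<a<1$. By Theorem 3 below, the rates with $0<a\le2/(2+p)$ hold for every design.

**Corollary 1** *Let $\mathcal F$ be as in Theorem 1 and put $\gamma_0=d/(d+2\delta)$.*

*(a) If $\sum\mu(Q)^{\gamma_0}<\infty$, the sum running over the unit cubes, then $m_n$ attains Stone's rate.*

*(b) If some estimate attains Stone's rate, then the density $\mu'$ of the absolutely continuous part of $\mu$ satisfies $\int(\mu')^{\gamma_0}dx<\infty$.*

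*(c) Suppose $P(|X|>y)=O(y^{-\beta})$ with $\beta>0$, and put $\sigma=\min\{s,\,d/p+\beta/2\}$. Then $m_n$ attains the rate*
$$n^{-\frac{2\sigma}{2\sigma+d}}\quad(\beta\ne2\delta),\qquad n^{-\frac{2s}{2s+d}}(\log n)^{\frac{2\delta+d}{2s+d}}\quad(\beta=2\delta).$$
*This is the exact order of $R_n(\mu,\mathcal F)$ if $\mu$ has a density of order $(1+|x|)^{-d-\beta}$.*

*(d) If for some $D>0$ the support of $\mu$ meets $O(2^{jD})$ dyadic cubes of side $2^{-j}$, $j\ge0$, then $m_n$ attains the rate $n^{-2\sigma/(2\sigma+D)}$ with $\sigma=\delta+D/p$.*

Suppose that $\mu$ has a density which on each unit cube lies within a fixed factor of its mean there. Then (a) and (b) coincide. For such designs and Hölder classes, Stone's rate holds if and only if
$$\int_{\mathbb R^d}\mu'(x)^{d/(2s+d)}\,dx<\infty .$$
Part (b) also settles the borderline moment. A density proportional to $(2+|x|)^{-d-2\delta}(\log(2+|x|))^{-1/\gamma_0}$ has $E|X|^{2\delta}<\infty$, but does not admit Stone's rate.

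We turn to bounds which hold for all designs. For $\Omega\subseteq\mathbb R^d$ and a cell $A$ put
$$\operatorname{osc}_r(m;A)=\max_{A'}\ \inf_{P\in\mathcal P_r}\ \sup_{A'\cap\Omega}|m-P|,\qquad V_{p,r}(m)=\sup\Big(\sum_i\operatorname{osc}_r(m;A_i)^p\Big)^{1/p}.$$
Here $A'$ runs over the components of $A$, and the last supremum is over all finite families of disjoint cells. A supremum over the empty set is zero. We take $\Omega=\mathbb R^d$ unless stated otherwise.

**Theorem 2** *Let $0<p<\infty$ and $r\in\mathbb N$. For every distribution satisfying (1), every Borel set $\Omega$ with $\mu(\Omega)=1$ and every $n$,*
$$E\|m_n-m\|^2\le c\left(V_{p,r}(m)^{\frac{2p}{2+p}}\Big(\frac{L^2}{n}\Big)^{\frac{2}{2+p}}+\frac{L^2}{n}\right),$$
*where $c$ depends only on $d$, $p$ and $r$.*

For $p=d/s$ the exponent of $n$ is Stone's.

**Theorem 3** *Let $\mathcal F$ be a ball of one of the spaces in 1.3. Define $u$ in the following three cases.*

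| *Space* | *Condition* | $u$ |
|---|---|---|
| $F^s_{p,q}$ or $B^s_{p,q}$ | $s>d/p$, $p<\infty$ | $p$ |
| $F^s_{p,q}$ | $s=d/p$, $p\le1$ | $p$ |
| $B^s_{p,q}$ | $s=d/p$, $q\le1$ | $\max\{p,q\}$ |

*In these cases, for all $n$,*
$$c'n^{-\frac2{2+u}}\le\sup_\mu R_n(\mu,\mathcal F)\le\sup_\mu\sup_{\mathcal D(\mu,\mathcal F)}E\|m_n-m\|^2\le c\,n^{-\frac2{2+u}}.$$
*In all other cases $\inf_n\sup_\mu R_n(\mu,\mathcal F)>0$.*

Thus Stone's rate holds uniformly over all designs exactly for $F^s_{d/s,q}$ with $s\ge d$, and for $B^s_{d/s,q}$ with $q\le\min\{1,d/s\}$. For $W^k_2(\mathbb R^d)$ the optimal uniform rate is $n^{-1/2}$, however large $k>d/2$ is.

**Remark 1.** Let $d=1$ and $\Omega=[0,1]$. On an interval $A'\subseteq[0,1]$ of length $\ell$, Taylor's formula approximates $m$ from $\mathcal P_k$ within $\ell^{k-1/2}(\int_{A'}|m^{(k)}|^2)^{1/2}$. Hölder's inequality then gives $V_{1/k,k}(m)\le J_k(m)$. Hence Theorem 2 contains the bound of Kohler (2000), for all $k$ at once and with a constant independent of the design.

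**Remark 2.** No rate holds for the class $\{|m|\le L,\ \int_{\mathbb R}|m^{(k)}|^2dx\le1\}$, even if constants may depend on the distribution. Place disjoint smooth bumps of height $\pm L$ and width $b4^{i-1}$ at the points $b4^i$, $i\ge1$. The integral is at most $c\sum_i(b4^i)^{1-2k}\le1$ for large $b$. So the class realizes every sign sequence on a countable set. The construction in the proof of Theorem 7.2 in Devroye, Györfi and Lugosi (1996) then gives arbitrarily slow convergence.

**Remark 3.** Bounded functions whose derivatives of order $s-1$ are Lipschitz lie in $F^s_{\infty,\infty}$, and the functions used in Section 7 satisfy such a Lipschitz bound when $p=\infty$ and $s\in\mathbb N$. So Theorem 1 also holds for the classical Hölder balls of integer order. It does not characterize the designs for $s=d/p$, for Besov balls with $q\ne p$, or for the class in Remark 2.

## 4 Proof of Theorem 1 and Corollary 1

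The proof rests on two nonasymptotic bounds. In both, $\mathcal F$ is as in Theorem 1.

**Lemma 1** *Let $0<\gamma<1$, $K\ge1$ and $t_0=K^{2/p}/n$. If $N(t)\le K(t_0/t)^\gamma$ for all $0<t\le t_0$, then*
$$\sup_{\mathcal D(\mu,\mathcal F)}E\|m_n-m\|^2\le cK/n,$$
*where $c$ depends only on $\mathcal F$, $L$ and $\gamma$.*

**Lemma 2** *Let $\Lambda\ge1$ and $t>0$. If $N(t)\ge1$ and $N(\Lambda t)\le N(t)/(2\cdot7^d)$, then for all $n$*
$$R_n(\mu,\mathcal F)\ge c'\,t\,N(t)^{1-2/p}\exp\big(-c\,n\,t\,N(t)^{-2/p}\big),$$
*where $c$ and $c'$ depend only on $\mathcal F$, $L$ and $\Lambda$.*

We have $N(t)=0$ for $t\ge1$. Also $N(t)\le c/t$, since $\sum_Qw_Q=\sum_{j\ge0}4^{-j\delta}$. So $N/h$ is bounded on every interval $[t',\infty)$ with $t'>0$.

Assume (i). Choose $C\ge\max\{1,1/K_1\}$ with $N\le Ch$, and put $K=CK_n$. Since $K_n$ is nondecreasing, $K\ge1$. With $t_0=K^{2/p}/n$ we have $h(t_0)\le K_n$. Hence, for $t\le t_0$,
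$$N(t)\le Ch(t_0)(t_0/t)^{\gamma_2}\le K(t_0/t)^{\gamma_2}.$$
Lemma 1 gives (ii). Clearly (ii) implies (iii).

Now suppose that (i) fails. Then there are $t\to0$ such that $A=N(t)/h(t)\to\infty$ and $N(t')\le2Ah(t')$ for all $t'\ge t$. For these $t$,
$$N(\Lambda t)\le2Ah(\Lambda t)\le2\Lambda^{-\gamma_1}N(t).$$
So Lemma 2 applies with $\Lambda^{\gamma_1}=4\cdot7^d$. Take $n=\lceil N(t)^{2/p}/t\rceil\le2N(t)^{2/p}/t$. Then $n\to\infty$ and $R_n(\mu,\mathcal F)\ge c'N(t)/n$.

Put $y=\min\{1,K_n/N(t)\}$. Then $K_n^{2/p}/n\ge y^{2/p}t/2$, and therefore
$$yN(t)\le K_n\le h(y^{2/p}t/2)\le2y^{-2/p}h(t).$$
This gives $y^{1+2/p}\le2/A\to0$. Thus $N(t)/K_n\to\infty$, and (iii) fails.

Finally let $N\asymp h$, and take $t=K_n^{2/p}/n$. Since $t=h(t)^{2/p}/n$ and $h$ is decreasing, $t\to0$. Hence $N(t)\asymp K_n$. Moreover $N(\Lambda t)\le c\Lambda^{-\gamma_1}N(t)$ for large $n$. Lemma 2 with a large fixed $\Lambda$ gives $R_n(\mu,\mathcal F)\ge c'K_n/n$. □

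**Proof of Corollary 1.** A unit cube of mass $a$ contains no cube with $w_Q>t$ if $a\le t$. Otherwise the number of such cubes is at most
$$\sum_{j\ge0}\min\{2^{jd},\,a4^{-j\delta}/t\}\le c\,(a/t)^{\gamma_0}.\tag{6}$$
Since $1/\gamma_0+2/p=1+2s/d$, this and (3) prove (a). The same sum, with $a=1$ and $c2^{jD}$ in place of $2^{jd}$, gives $N(t)=O(t^{-D/(D+2\delta)})$ and proves (d).

For (b), let $Q_j(x)$ be the dyadic cube of side $2^{-j}$ containing $x$. The averages $a_j(x)=2^{jd}\mu(Q_j(x))$ converge to $\mu'(x)$ for Lebesgue almost all $x$, and
$$t^{\gamma_0}N(t)=\int t^{\gamma_0}\sum_{j\ge0}2^{jd}\,\mathbf 1\{2^{-j(d+2\delta)}a_j(x)>t\}\,dx .$$
Where $\mu'(x)>0$, keep only the largest $j$ with $2^{-j(d+2\delta)}\mu'(x)>2t$. This shows that the lower limit of the integrand as $t\to0$ is at least $c'\mu'(x)^{\gamma_0}$. Fatou's lemma and (3) prove (b).

For (c), put $\gamma=d/(d+\beta)$. For every $y\ge1$, at most $c(y^d+y^{-\beta}/t)$ unit cubes have mass above $t$. So their number is $O(t^{-\gamma})$. Grouping unit cubes by mass and using (6),
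$$N(t)\le c\sum_{i\ge0:\ 2^it\le1}2^{i\gamma_0}(2^it)^{-\gamma}.$$
The right-hand side has order $t^{-\max\{\gamma,\gamma_0\}}$ if $\beta\ne2\delta$, and $t^{-\gamma_0}\log(1/t)$ otherwise. In the latter case we use $h(t)=t^{-\gamma_0}\log(b+1/t)$, which is a gauge for large $b$.

If the density has order $(1+|x|)^{-d-\beta}$, it is nearly constant on unit cubes. Each unit cube of mass $a>t$ then contains at least $c'(a/t)^{\gamma_0}$ cubes with $w_Q>t$. Summation shows that the orders above are exact. Theorem 1 now gives (c). □

## 5 An oracle inequality

**Lemma 3** *Assume (1). Let $v=(m(X_i))_{i\le n+1}$, and build the forests from $X_1,\dots,X_{n+1}$. Then, with an absolute constant $c$,*
$$E\|m_n-m\|^2\le\frac{c}{n+1}\,E\inf_{T,r}\Big\{\operatorname{dist}^2\big(v,H(T,r)\big)+L^2\Delta(T,r)\Big\}.$$

**Proof.** Take $n+1$ independent triples $(X_i,Y_i,\eta_i)$. Put $Z_i=2\eta_iY_i$, and let $\hat v$ be the fit to the list $(X_i,Z_i)_{i\le n+1}$. Given $\eta_i=0$, this list has the same distribution as the list which defines $m_n(X)$ given $I=i$. Since $P(\eta_i=0)=1/2$,
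$$E\|m_n-m\|^2=\frac1{n+1}\sum_iE\big((\hat v_i-v_i)^2\,\big|\,\eta_i=0\big)\le\frac{2}{n+1}E|\hat v-v|^2.\tag{7}$$

From now on we condition on $X_1,\dots,X_{n+1}$. The coordinates of $\xi=Z-v$ are independent and centered. By (1), $EY_i^{2k}\le2^kk!L^{2k}$. Symmetrization and the inequality $(2k)!\ge2^k(k!)^2$ give
$$Ee^{\lambda\xi_i}\le E\cosh(2\lambda Z_i)\le E\cosh(4\lambda Y_i)\le e^{\lambda^2\tau^2/2},\qquad\tau^2=32L^2 .$$
Let $\Pi$ be an orthogonal projection of rank $D$, and let $\zeta$ be an independent standard normal vector. Then
$$Ee^{|\Pi\xi|^2/(4\tau^2)}=Ee^{\langle\Pi\zeta,\xi\rangle/(\sqrt2\tau)}\le Ee^{|\Pi\zeta|^2/4}=2^{D/2}.\tag{8}$$

Next we sum the weights. Over all finite $J\subset\mathbb N$,
$$\sum_Je^{-2\Gamma(J)}=\sum_{k\ge0}(\pi^2/6-1)^k<3 .$$
Given its kind and its roots, a forest with $k$ nodes is determined by $k$ bits, which record in breadth-first order whether each node is split. Hence
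$$\sum_{T,r}e^{-\Delta(T,r)}\le4\sum_{r\ge1}\sum_{k\ge0}2^ke^{-4r(k+1)}\le1.\tag{9}$$

Fix a pair $(T,r)$ with weight $\Delta$, and let $u$ be the projection of $v$ onto $H(T,r)$. Let $\hat\Delta$ be the weight of the selected pair, and let $\hat\Pi$ project onto the sum of $H(T,r)$ and the selected space. The penalty factor in (5) is $32\tau^2$, so
$$|\hat v-v|^2\le|u-v|^2+2\langle\xi,\hat v-u\rangle+32\tau^2(\Delta-\hat\Delta).$$
Furthermore,
$$2\langle\xi,\hat v-u\rangle\le4|\hat\Pi\xi|^2+\tfrac12|\hat v-v|^2+\tfrac12|u-v|^2 .$$
Together these yield
$$|\hat v-v|^2\le3|u-v|^2+64\tau^2\Delta+32\tau^2\Big(\frac{|\hat\Pi\xi|^2}{4\tau^2}-2\hat\Delta\Big).$$
By Jensen's inequality, (8) and (9), the expectation of the last bracket is at most
$$\log\sum_{T',r'}e^{\Delta+\Delta(T',r')-2\Delta(T',r')}\le\Delta .$$
Thus $E|\hat v-v|^2\le3|u-v|^2+96\tau^2\Delta$. Minimize over $(T,r)$, integrate over the design and use (7). □

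## 6 Proof of Lemma 1

Fix an integer $r>s$ and $m\in\mathcal F$. Lemma 4(a) in the appendix provides a function $G\ge0$ with $\|G\|_{L_p}\le c$ and the following property. With $g_Q=\|G\|_{L_p(Q)}$, there are $P_Q\in\mathcal P_r$ such that
$$\int_Q|m-P_Q|^2d\mu\le c\,e_Q,\qquad e_Q=w_Qg_Q^2\qquad(Q\in\mathcal Q),\tag{10}$$
and $P_Q=0$ if $Q$ is a unit cube. We will split the cubes with $e_Q>1/n$.

*Step 1: counting.* Put
$$\mathcal L_0=\{Q:w_Q>t_0\},\qquad\mathcal L_i=\{Q:2^{-i}t_0<w_Q\le2^{1-i}t_0\}\quad(i\ge1).$$
Then $\operatorname{card}\mathcal L_i\le K2^{i\gamma}$. We claim that for some $\theta\in(0,1]$
$$\sum_{Q\in\mathcal L_i}\min\{1,ne_Q\}\le cK2^{-\theta i}\qquad(i\ge0).\tag{11}$$

This is clear for $i=0$, so let $i\ge1$. Passing to a child multiplies $w_Q$ by at most $4^{-\delta}$. Hence each point lies in at most $1+1/(2\delta)$ cubes of $\mathcal L_i$, and $(g_Q)_{Q\in\mathcal L_i}$ has $\ell_p$ quasi-norm at most $c$. On $\mathcal L_i$ we have $ne_Q\le2^{1-i}K^{2/p}g_Q^2$.

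If $p\le2$, the inequality $\min\{1,y\}\le y^{p/2}$ gives (11) with $\theta=p/2$. If $p>2$, Hölder's inequality gives $\sum_{\mathcal L_i}g_Q^2\le c(K2^{i\gamma})^{1-2/p}$, and (11) follows with $\theta=1-\gamma(1-2/p)$.

*Step 2: the forest.* Let $\mathcal S=\{Q\in\mathcal Q:e_Q>1/n\}$. By (11),
$$\operatorname{card}(\mathcal S\cap\mathcal L_i)\le cK2^{-\theta i},\qquad\operatorname{card}\mathcal S\le cK .$$
Since $e_Q$ increases with $Q$, the set $\mathcal S$ contains all ancestors in $\mathcal Q$ of its members.

Let $T$ be the forest of the first kind whose roots are the occupied unit cubes in $\mathcal S$, and in which exactly the nodes in $\mathcal S$ are split. Then $|T|\le cK$. Define a nonrandom function $f$ by $f=P_Q$ on each cube $Q\notin\mathcal S$ which is a unit cube or has its parent in $\mathcal S$. These cubes partition $\mathbb R^d$, and $(f(X_i))_i\in H(T,r)$. By (10) and (11),
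$$\frac{E\operatorname{dist}^2(v,H(T,r))}{n+1}\le\|f-m\|^2\le\frac cn\sum_{Q\in\mathcal Q}\min\{1,ne_Q\}\le\frac{cK}n .$$
In view of Lemma 3, it remains to show that $E\Gamma(T)\le cK$.

*Step 3: the cost of the roots.* Continue the sample indefinitely, and let $\rho(Q)$ be the number of the unit cube $Q$ in the order of first visits. Let $J$ be the set of numbers of the unit cubes in $\mathcal S$. The numbers of the roots of $T$ form an initial segment of $J$, so $\Gamma(T)\le\Gamma(J)$.

Another unit cube $Q'$ is visited before $Q$ with probability $\mu(Q')/(\mu(Q)+\mu(Q'))$. For a unit cube $Q\in\mathcal L_i$ and $t=2^{-i}t_0$, summation over all unit cubes $Q'$ gives
$$E\rho(Q)\le\sum_{Q'}\min\Big\{1,\frac{\mu(Q')}t\Big\}\le\frac1t\int_0^tN(y)\,dy\le\frac{K2^{i\gamma}}{1-\gamma}.$$
Put $J_0=J\cap[1,K]$ and $J_l=J\cap(2^{l-1}K,2^lK]$ for $l\ge1$. By Markov's inequality and $\min\{1,y\}\le y^{\theta/2}$,
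$$E\operatorname{card}J_l\le cK\sum_{i\ge0}2^{-\theta i}\min\{1,2^{i-l}\}\le cK2^{-\theta l/2}\qquad(l\ge0).$$

The gap preceding an element can only shrink when the set is enlarged, so $\Gamma(J)\le\sum_l\Gamma(J_l)$. Let $\varepsilon=\theta/8$. If $J_l$ has $k\ge1$ elements, concavity of the logarithm gives
$$\Gamma(J_l)\le k\log(1+2^lK/k)\le\varepsilon^{-1}k^{1-\varepsilon}(2^lK)^\varepsilon .$$
By Jensen's inequality,
$$E\Gamma(J)\le cK\sum_{l\ge0}2^{\varepsilon l-(1-\varepsilon)\theta l/2}\le cK.\qquad\square$$

## 7 Proof of Lemma 2

We need two standard tools. The first is Assouad's method (see Tsybakov (2009), Chapter 2). Suppose that $g_1,\dots,g_k$ have disjoint supports, that $|g_i|\le L/2$, and that all sums $\sum_i\pm g_i$ lie in $\mathcal F$. Then
$$R_n(\mu,\mathcal F)\ge\frac12\sum_{i=1}^k\|g_i\|^2\exp\big(-6n\|g_i\|^2/L^2\big).\tag{12}$$

To see this, let $Y\in\{-L,L\}$ have conditional mean $\sum_i\pm g_i$, with uniformly distributed signs. All conditional probabilities lie in $[1/4,3/4]$. So two sample distributions $P_+,P_-$ which differ only in the $i$th sign have Kullback–Leibler divergence at most $16n\|g_i\|^2/(3L^2)$. The average of their two risks on the support of $g_i$ is at least $\|g_i\|^2\int\min\{dP_+,dP_-\}$. Now (12) follows from the Bretagnolle–Huber inequality $\int\min\{dP_+,dP_-\}\ge\frac12e^{-KL(P_+,P_-)}$.

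The second tool is the atomic decomposition theorem (Frazier and Jawerth (1990); Triebel (2006), Section 1.5.1). Fix a smooth function $\psi$, supported in $(-1,2)^d$ and equal to $1$ on $[0,1]^d$, whose moments vanish up to the order $d/\min\{1,p,q\}$. Let $\psi_Q$ be $\psi$ shifted and scaled from $[0,1)^d$ to $Q$, so that it is supported in $3Q$. For finite sums over $Q\in\mathcal Q$,
$$\Big\|\sum a_Q\psi_Q\Big\|_{F^s_{p,q}}\le c\,\Big\|\Big(\sum\big(|a_Q|\ell(Q)^{-s}\mathbf 1_Q\big)^q\Big)^{1/q}\Big\|_{L_p},\tag{13}$$
$$\Big\|\sum a_Q\psi_Q\Big\|_{B^s_{p,q}}\le c\,\Big(\sum_{j\ge0}2^{j(s-d/p)q}\Big(\sum_{\ell(Q)=2^{-j}}|a_Q|^p\Big)^{q/p}\Big)^{1/q},\tag{14}$$
with the usual changes for infinite exponents.

We now select well separated cubes. Call $Q\in\mathcal Q$ *good* if $w_Q>t$, and $w_{Q'}\le\Lambda t$ for each dyadic cube $Q'\subseteq7Q$ of the same side. Each $Q'$ with $w_{Q'}>\Lambda t$ excludes at most $7^d$ cubes. So there are at least $N(t)/2$ good cubes.

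Let $Q$ and $R$ be good, with $\ell(R)\le\ell(Q)$ and $3R\cap3Q\ne\emptyset$. Then $R$ lies in one of the cubes $Q'\subseteq7Q$. Hence
$$t<w_R\le\mu(Q')\ell(R)^{2\delta}\le\Lambda t\,\big(\ell(R)/\ell(Q)\big)^{2\delta}.$$
So the two sides differ by a factor of at most $\Lambda^{1/(2\delta)}$. It follows that, for a good $Q$, the cube $3Q$ meets $3R$ for at most $c$ good cubes $R$. Greedy selection yields good cubes $Q_1,\dots,Q_k$ with disjoint $3Q_i$ and $c'N(t)\le k\le N(t)$.

Put
$$g_i=\varepsilon N(t)^{-1/p}\ell(Q_i)^\delta\psi_{Q_i}.$$
For a small fixed $\varepsilon>0$ we have $|g_i|\le L/2$, and by (13) all sums $\sum_i\pm g_i$ lie in $\mathcal F$. Because the $Q_i$ are good,
$$\varepsilon^2tN(t)^{-2/p}\le\|g_i\|^2\le3^d\Lambda\|\psi\|_\infty^2\,\varepsilon^2tN(t)^{-2/p}.$$
The assertion follows from (12). □

## 8 Proof of Theorems 2 and 3

**Proof of Theorem 2.** Put $V=V_{p,r}(m)$, which we may assume finite, and $\varepsilon=L^2/n$. Fix $X_1,\dots,X_{n+1}\in\Omega$. Grow a forest $T$ of the second kind by splitting every nonterminal node $A$ with
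$$\nu(A)\operatorname{osc}_r(m;A)^2>\varepsilon .$$
By (4) the process stops.

Consider the split nodes with $2^{-i-1}<\nu(A)\le2^{-i}$. By (4) none of them is a descendant of another, so they are disjoint. Hence there are at most $2^{i+1}$ of them. Each has $\operatorname{osc}_r(m;A)^2>2^i\varepsilon$, so there are also at most $V^p(2^i\varepsilon)^{-p/2}$ of them. Therefore
$$|T|\le2^d+c\sum_{i\ge0}\min\big\{2^{i+1},\,V^p(2^i\varepsilon)^{-p/2}\big\}\le c\Big(1+(V^2/\varepsilon)^{p/(2+p)}\Big).$$

On a terminal leaf a constant reproduces $v$ exactly. Every other leaf contributes at most $\varepsilon$ to $\operatorname{dist}^2(v,H(T,r))/(n+1)$. Thus the expression minimized in Lemma 3, divided by $n+1$, is at most $c\,\varepsilon|T|$. This proves the theorem. □

**Proof of Theorem 3.** *Upper bounds.* By Theorem 2 it suffices to bound $V_{u,r}$ on $\mathcal F$ for some $r$. We use the standard embeddings in Triebel (1983), Sections 2.3.2 and 2.7.1.

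For $F^{d/p}_{p,q}$ with $p\le1$, the bound is Lemma 4(b). For $B^{d/p}_{p,q}$ with $q\le1<p$, it follows from Lemma 4(c), because $B^{d/p}_{p,q}\subseteq B^{d/p}_{p,1}$. If $p,q\le1$, then
$$B^{d/p}_{p,q}\subseteq B^{d/u}_{u,u}=F^{d/u}_{u,u},$$
and Lemma 4(b) applies. If $s>d/p$, both $F^s_{p,q}$ and $B^s_{p,q}$ embed in $B^{d/p}_{p,\min\{p,1\}}$, which has just been treated.

*Lower bounds.* Let $\mu$ be uniform on the points $y_i=(3i,0,\dots,0)$, $i=1,\dots,k$. Let $\psi_{i,j}=\psi_Q$ for $Q=y_i+[0,2^{-j})^d$, $j\ge0$. Below, $\varepsilon>0$ is a small constant independent of $n$.

In the three cases of the table take $k=\lceil n^{u/(2+u)}\rceil$. Put $g_i=\varepsilon k^{-1/u}\psi_{i,0}$ if $u=p$, and $g_i=\varepsilon k^{-1/u}\psi_{i,i}$ if $u=q>p$. By (13) and (14), all sums $\sum_i\pm g_i$ lie in $\mathcal F$. Since $\|g_i\|^2=\varepsilon^2k^{-1-2/u}\le\varepsilon^2/n$, inequality (12) gives
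$$R_n(\mu,\mathcal F)\ge c'k^{-2/u}\ge c'n^{-2/(2+u)}.$$

In the remaining cases take $k=n$. If $p=\infty$, put $g_i=\varepsilon\psi_{i,0}$. If $p<\infty$, put
$$g_i=\frac\varepsilon l\sum_{j=l+1}^{2l}\psi_{i,j}.$$
For $s<d/p$, the bounds (13) and (14) on the quasi-norm of $\sum_i\pm g_i$ tend to zero geometrically in $l$. For $s=d/p$ they are $cn^{1/p}l^{1/p-1}$ in the $F$-case, where $p>1$, and $cn^{1/p}l^{1/q-1}$ in the $B$-case, where $q>1$. So for large $l$ all these sums lie in $\mathcal F$. In each case $|g_i|\le\varepsilon\|\psi\|_\infty\le L/2$ and $\|g_i\|^2=\varepsilon^2/n$. Hence (12) gives $R_n(\mu,\mathcal F)\ge c'$. □

## Appendix

## A Polynomial approximation on cells

Let $\Phi$ be a Schwartz function whose Fourier transform is $1$ on the unit ball and $0$ outside the ball of radius $2$. Put $\Phi_j=2^{jd}\Phi(2^j\cdot)$, $f_0=\Phi_0*f$, and $f_j=(\Phi_j-\Phi_{j-1})*f$ for $j\ge1$. The quasi-norms of $f$ in $F^s_{p,q}$ and $B^s_{p,q}$ are those of $(2^{js}f_j)_{j\ge0}$ in $L_p(\ell_q)$ and $\ell_q(L_p)$, with respect to Lebesgue measure. For bounded continuous $f$ we have $f=\sum_jf_j$ pointwise.

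Fix an integer $r>s$ and put
$$G_j(x)=2^{js}\max_{|\alpha|\le r}\ \sup_{\|y-x\|_\infty\le2^{-j}}2^{-j|\alpha|}|\partial^\alpha f_j(y)|,\qquad G=\sup_jG_j,$$
where $|\alpha|$ is the order of the derivative. Peetre's maximal inequalities (Triebel (1983), Sections 1.3.1, 1.4.1 and 1.6.2) give
$$\|G\|_{L_p}\le c\|f\|_{F^s_{p,q}},\qquad\|G_j\|_{L_p}\le c\,2^{js}\|f_j\|_{L_p}.\tag{15}$$

**Lemma 4** *Let $f$ be bounded and continuous, and let $\delta=s-d/p$.*

*(a) If $\delta>0$, then for each $Q\in\mathcal Q$ there is $P_Q\in\mathcal P_r$ with $\sup_Q|f-P_Q|\le c\,\ell(Q)^\delta\|G\|_{L_p(Q)}$. For unit cubes one may take $P_Q=0$.*

*(b) If $\delta=0$ and $p\le1$, then $V_{p,r}(f)\le c\|f\|_{F^s_{p,q}}$.*

*(c) If $\delta=0$ and $1<p<\infty$, then $V_{p,r}(f)\le c\|f\|_{B^s_{p,1}}$.*

**Proof.** Let $A=Q\setminus R$ be a cell with $\ell(Q)=2^{-k}$, $k\in\mathbb Z$. It has at least half the volume of $Q$.

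For $0\le j<k$, let $P_j\in\mathcal P_r$ be the Taylor polynomial of $f_j$ at the center of $Q$. The derivatives of $f_j$ of order $r$ are bounded on $Q$ by $2^{j(r-s)}\inf_QG_j$. Hence
$$\sup_Q|f_j-P_j|\le c\,2^{-(k-j)(r-s)}\,2^{-k\delta}\,\|G_j\|_{L_p(A)}.\tag{16}$$
Put $P=\sum_{0\le j<k}P_j$, so that $P=0$ if $k\le0$.

Now fix $x\in A$ and $j\ge\max\{k,0\}$. The dyadic cube $Q_j(x)$ of side $2^{-j}$ containing $x$ is either disjoint from $R$ or strictly contains the nonempty cube $R$. In the first case put $A_j=Q_j(x)\setminus Q_{j+1}(x)$. In the second case let $A_j$ be $Q_j(x)$ minus its child containing $R$. In both cases $A_j\subseteq A$, and $A_j$ has at least half the volume of $Q_j(x)$. Therefore
$$|f_j(x)|\le2^{-js}\inf_{Q_j(x)}G_j\le c\,2^{-j\delta}\|G_j\|_{L_p(A_j)}.\tag{17}$$

For (a), take $A=Q$ and sum the geometric series in (16) and (17).

For (b), observe that the sets $A_j$ belonging to the same case are pairwise disjoint. Since $p\le1$,
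$$\sum_j\|G\|_{L_p(A_j)}\le\Big(\sum_j\int_{A_j}G^p\,dx\Big)^{1/p}\le2^{1/p}\|G\|_{L_p(A)}.$$
With (16) and (17) this gives $\sup_A|f-P|\le c\|G\|_{L_p(A)}$. Sum the $p$th powers over disjoint cells and use (15).

For (c), inequalities (16) and (17) give $\sup_A|f-P|\le c\sum_j\|G_j\|_{L_p(A)}$. By Minkowski's inequality and (15),
$$V_{p,r}(f)\le c\sum_j\|G_j\|_{L_p}\le c\|f\|_{B^s_{p,1}}.\qquad\square$$

## References

[1] Arya, S., Mount, D. M., Netanyahu, N. S., Silverman, R. and Wu, A. Y. (1998). An optimal algorithm for approximate nearest neighbor searching in fixed dimensions. *J. ACM* **45** 891–923.

[2] Azoury, K. S. and Warmuth, M. K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning* **43** 211–246.

[3] Barron, A. R., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* **113** 301–413.

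[4] Binev, P., Cohen, A., Dahmen, W., DeVore, R. and Temlyakov, V. (2005). Universal algorithms for learning theory. Part I: piecewise constant functions. *J. Mach. Learn. Res.* **6** 1297–1321.

[5] Binev, P., Cohen, A., Dahmen, W. and DeVore, R. (2007). Universal algorithms for learning theory. Part II: piecewise polynomial functions. *Constr. Approx.* **26** 127–152.

[6] Birman, M. S. and Solomjak, M. Z. (1967). Piecewise polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sbornik* **2** 295–317.

[7] Brudnyi, Yu. (2017). Nonlinear piecewise polynomial approximation and multivariate BV spaces of a Wiener–L. Young type. I. *J. Approx. Theory* **218** 9–41.

[8] Cohen, A., DeVore, R., Petrushev, P. and Xu, H. (1999). Nonlinear approximation and the space $BV(\mathbb R^2)$. *Amer. J. Math.* **121** 587–628.

[9] Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer, New York.

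[10] Donoho, D. L. (1997). CART and best-ortho-basis: a connection. *Ann. Statist.* **25** 1870–1911.

[11] Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.* **64** 76–102.

[12] Frazier, M. and Jawerth, B. (1990). A discrete transform and decompositions of distribution spaces. *J. Funct. Anal.* **93** 34–170.

[13] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

[14] Kesseböhmer, M. and Niemann, A. (2022). Approximation order of Kolmogorov diameters via $L^q$-spectra and applications to polyharmonic operators. *J. Funct. Anal.* **283** 109598.

[15] Kohler, M. (2000). On optimal global rates of convergence for nonparametric regression with random design. Manuscript, Universität Stuttgart.

[16] Kohler, M., Krzyżak, A. and Walk, H. (2006). Rates of convergence for partitioning and nearest neighbor regression estimates with unbounded data. *J. Multivariate Anal.* **97** 311–323.

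[17] Kohler, M., Krzyżak, A. and Walk, H. (2009). Optimal global rates of convergence for nonparametric regression with unbounded data. *J. Statist. Plann. Inference* **139** 1286–1296.

[18] Kpotufe, S. (2011). $k$-NN regression adapts to local intrinsic dimension. *Advances in Neural Information Processing Systems* **24**.

[19] Schmidt-Hieber, J. and Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli* **30** 1845–1877.

[20] Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

[21] Triebel, H. (1983). *Theory of Function Spaces.* Birkhäuser, Basel.

[22] Triebel, H. (2006). *Theory of Function Spaces III.* Birkhäuser, Basel.

[23] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

[24] Vovk, V. (2001). Competitive on-line statistics. *Internat. Statist. Rev.* **69** 213–248.

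[25] Zhao, P. and Lai, L. (2021). Minimax rate optimal adaptive nearest neighbor classification and regression. *IEEE Trans. Inform. Theory* **67** 3155–3182.
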